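\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\jb}{{\bar\jmath}}
\newcommand{\detp}{\operatorname{det}_+}

\title{Exact Rank-One Nonnegative Factorization\\ of a Random Matrix in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative Factorization (NF) asks for the best approximation of a real matrix by a product of two nonnegative ones. Its rank-one case is the subproblem behind the HALS algorithm for Nonnegative Matrix Factorization. Gillis and Glineur asked whether this subproblem can be solved efficiently, and proved that it is NP-hard.

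We show that it can be solved efficiently for a typical matrix. If $M$ has independent standard Gaussian entries and a bounded aspect ratio, a randomized polynomial-time algorithm finds the \emph{exact} global optimum with probability $1-O(1/n)$. For Gaussian problems of this kind, polynomial-time algorithms were only known to come within a factor $1-\varepsilon$ of the optimal value.

The difficulty is that the optimum is almost degenerate. We prove that all local minimizers lie within relative distance $O((\log n/n)^{1/3})$ of it, and that a weak proximal term centered at a noisy copy of the optimum keeps local search near it. Such a copy can be guessed with inverse polynomial probability. A counting argument shows that only polynomially many guesses need to be kept at each scale.
\end{abstract}

\section{Introduction}

\emph{Nonnegative Matrix Factorization} (NMF) approximates a data matrix by a sum of nonnegative rank-one terms. One of the most effective methods, Hierarchical Alternating Least Squares (HALS) \cite{Cic}, improves one term at a time. The residual $M$ left by the other terms has entries of both signs, so the ideal step is the rank-one \emph{Nonnegative Factorization} problem
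\begin{equation}\label{NF}\tag{NF-1}
\min_{v\in\R^m_+,\;w\in\R^n_+}\|M-vw^T\|_F^2,\qquad M\in\R^{m\times n}.
\end{equation}
HALS optimizes $v$ and $w$ in turn. Can one efficiently optimize both at once? Gillis and Glineur \cite{GG} raised this question and showed that in the worst case one cannot, unless P $=$ NP: with large negative entries, \eqref{NF} encodes the maximum edge biclique problem.

Is this hardness typical? We consider a matrix with independent Gaussian entries. Since the problem is invariant under scaling, this amounts to drawing $M$ uniformly from the unit sphere of $\R^{m\times n}$. It is also the residual seen by an additional term when the other terms equal the signal and the noise is Gaussian. The optimal solution then uses about half of the rows and half of the columns, so there are $2^{(1-o(1))(m+n)}$ plausible supports. Our main result (Theorem~\ref{main}) is that \emph{the optimal support, and hence the exact optimal solution, can be found in polynomial time with high probability.}

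Section~\ref{secNF} recalls earlier work and describes a local search procedure. Section~\ref{secCount} counts the points at which this procedure can stop and describes the law of $M$ given its optimal solution. Section~\ref{secFar} contains the central estimate, which bounds the distance from these points to the optimum. Section~\ref{secAlg} presents and analyzes the algorithm.

\section{Rank-One Nonnegative Factorization}\label{secNF}

\subsection{Complexity}

Besides the NP-hardness of \eqref{NF} \cite{GG}, it is now known that NMF itself is strongly NP-hard at rank two \cite{Van}. Problem \eqref{NF} is equivalent to computing an extreme Pareto singular value. The available exact methods enumerate supports or call a global solver \cite{BGS}. For the closely related nonnegative principal component analysis, exact polynomial-time algorithms exist when the \emph{input} matrix has fixed rank, see \cite{HLL}.

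The closest work is that of Montanari and Richard \cite{MR}, who study the symmetric and the one-sided versions of the problem on Gaussian matrices, with or without a signal. They compute the limiting optimal value and show that message passing attains a fraction $1-\varepsilon$ of it for each fixed $\varepsilon>0$. This does not determine the optimal support. In the symmetric version without signal, Bandeira, Kunisky and Wein \cite{BKW} prove that the natural semidefinite relaxation is off by a factor $\sqrt2$, and give evidence that no subexponential algorithm certifies a better bound. Our algorithm finds the optimum but does not certify it. To our knowledge, no exact polynomial-time algorithm was known for any of these noise models.

We borrow several tools. Counting stationary points by Gaussian integrals, with determinants expressed through the density of an extreme eigenvalue, is the Kac--Rice method of spin glass theory \cite{ABC}. See \cite{Sub} for pairs of points, \cite{HS} for approximate stationary points and \cite{FLD} for the effect of a small linear term. Counting by sign changes is classical for complementarity problems \cite{Todd}. A conditional use of the Sudakov--Fernique inequality appears in \cite{Cel}.

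\subsection{Definitions and Notation}

Fix $R\ge1$ and let $n/R\le m\le Rn$, with $n$ large. The entries of $M$ are independent standard Gaussians. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on $R$. An event is \emph{overwhelming} if it fails with probability $O(n^{-D})$ for every $D$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $t_\pm=\max(0,\pm t)$, and $\varphi_\sigma$ for the density of $N(0,\sigma^2I)$. We let $\detp Q=\det Q$ if $Q$ is positive definite and $\detp Q=0$ otherwise. Algorithms use real arithmetic and Gaussian samples, and a singular value or symmetric eigenvalue decomposition has polynomial cost.

Put $n_1=m$, $n_2=n$, $M_1=M$, $M_2=M^T$ and $\jb=3-j$. Define
\[
\cS=\{y=(y_1,y_2): y_j\in\R^{n_j}_+,\ \|y_j\|=1\},\qquad f(y)=y_1^TMy_2,\qquad \lambda_0=\frac{\sqrt m+\sqrt n}{\sqrt2}.
\]
The best nonnegative multiple of $y_1y_2^T$ is $f(y)_+y_1y_2^T$, with error $\|M\|_F^2-f(y)_+^2$. Hence \eqref{NF} amounts to maximizing $f$ on $\cS$. We denote a maximizer by $x$. A local maximizer with positive value and support $K=(K_1,K_2)$ is a dominant singular pair of $M(K_1,K_2)$, because unconstrained rank-one approximation has no other local minimizers \cite[Lemma 2]{GG}. It therefore suffices to find the support of $x$.

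With a large constant $C_1$ to be fixed in Section~\ref{secFar}, let
\[
\eta=\Big(\frac{C_1\log n}{n}\Big)^{2/3},\qquad h_0=\eta\sqrt n,\qquad \iota=n^{-40}.
\]

\subsection{Local Search}

For $h\in\{0,h_0\}$ and $b\in\R^{m+n}$ with $\|b\|\le n^{1/4}$, let $F(y)=f(y)+h\,b^Ty$. On $\cS$ this equals $f(y)-\frac h2\|y-b\|^2$ up to a constant. Given $y\in\cS$ with support $L=(L_1,L_2)$, set
\[
\mu_j=f(y)+h\,b_j^Ty_j,\qquad Q=\begin{pmatrix}\mu_1I&-M\\-M^T&\mu_2I\end{pmatrix}.
\]
We call $y$ \emph{stable} if
\begin{itemize}
\item[(1)] $\|Qy-hb-s'\|\le\iota^4$ for some $s'\ge0$ that vanishes on $L$;
\item[(2)] $d^TQd\ge-\iota^4\|d\|^2$ for all $d$ supported on $L$ with $d_1\perp y_1$ and $d_2\perp y_2$.
\end{itemize}
Every local maximizer of $F$ is stable.

\begin{lemma}\label{search}
If $\|M\|\le C\sqrt n$, then from any $y'\in\cS$ one can compute in polynomial time a stable point $y$ with $F(y)\ge F(y')-1$.
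\end{lemma}
\begin{proof}
Extend $F$ so that it is invariant under positive scaling of each block. Near $\cS$ its first three derivatives are $O(\sqrt n)$. On $\cS$ its gradient is $hb-Qy$, and its Hessian in tangent directions is $-Q$.

Let $\beta=\iota^4/n^2$. From the current point $y$, obtain $\bar y$ by zeroing the entries below $\beta$ and normalizing, so that $\|y-\bar y\|=O(\beta\sqrt n)$. If $\bar y$ is stable, return it. If (1) fails, the projected gradient gives a unit vector $d$, nonnegative outside the support of $\bar y$, along which $F$ has derivative at least $\iota^4/2$ at $y$. If (2) fails, an eigenvector gives a unit $d$ inside that support with second derivative at least $\iota^4/2$ at $y$. Move to $y+\beta d$ in the first case and to the better of $y\pm\beta d$ in the second, then normalize. The new point is in $\cS$, and $F$ has increased by at least $\iota^4\beta^2/8$. Since $|F|=O(\sqrt n)$, the number of steps is polynomial.
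\end{proof}

Let $y^\circ$ be the output for $h=0$, started from $y'_2=(1,0,\dots,0)^T$ and $y_1'$ proportional to $(My_2')_+$. With overwhelming probability, $f(y^\circ)\ge\sqrt m/2$. Let $Y(b)$ be the output for $h=h_0$, started from $y^\circ$. Given $M$, this is a deterministic function of $b$, and
\begin{equation}\label{valueY}
f(Y(b))\ge f(y^\circ)-n^{1/10}.
\end{equation}

\section{Stable Points of a Gaussian Matrix}\label{secCount}

\subsection{Determinants}

We use two known facts about a standard Gaussian $k_1\times k_2$ matrix with largest singular value $\tau$.

First, its dominant singular vectors, taken with a random common sign, are independent and uniform. They are independent of $(\tau,B)$, where $B$ is the restriction of the matrix to their orthogonal complements. By the joint law of the singular values, $(\tau,B)$ has density
\begin{equation}\label{svd}
p_k(\tau,B)=a_k\,e^{-\tau^2/2}\detp\begin{pmatrix}\tau I&-B\\-B^T&\tau I\end{pmatrix},
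\qquad a_k=\frac{|S^{k_1-1}|\,|S^{k_2-1}|}{2\,(2\pi)^{(k_1+k_2-1)/2}},
\end{equation}
with respect to the product of Lebesgue measure on $\R_+$ and the Gaussian law of $B$. Stirling's formula gives $a_k^{-1}\le n^C\prod_j(k_j/e)^{k_j/2}$.

Second, Ledoux and Rider \cite[Theorem 2]{LR} proved that if $k_1,k_2$ are of order $n$ and $0\le v\le C\sqrt n$, then
\begin{equation}\label{tails}
\begin{split}
\PP(\tau\ge\sqrt{k_1}+\sqrt{k_2}+v)&\le C\exp(-cn^{1/4}v^{3/2}),\\
\PP(\tau\le\sqrt{k_1}+\sqrt{k_2}-v)&\le C\exp(-cn^{1/2}v^3).
\end{split}
\end{equation}
Let $J(g)=c\,(n^{1/4}g_+^{3/2}+n^{1/2}g_-^3)$, with $c$ small enough. Maximizing over $g$ gives, for $v\ge0$,
\begin{equation}\label{young}
vg_+-\tfrac12J(g)\le Cv^3/\sqrt n,\qquad vg_--\tfrac12J(g)\le C(v^3/\sqrt n)^{1/2}.
\end{equation}

\begin{lemma}\label{det}
Let $B$ be standard Gaussian of size $(k_1-1)\times(k_2-1)$, with $1\le k_j\le n_j$. Let $c\sqrt n\le\mu_j\le C\sqrt n$ and $\mu=\sqrt{\mu_1\mu_2}$. Then $\E\,p_k(\mu,B)^2\le n^C$, and
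\[
\E\detp\begin{pmatrix}\mu_1I&-B\\-B^T&\mu_2I\end{pmatrix}\le n^Ca_k^{-1}\Big(\frac{\mu_1}{\mu_2}\Big)^{(k_1-k_2)/2}e^{\mu^2/2-J},
\]
where $J=J(\mu-\sqrt{k_1}-\sqrt{k_2})$ if both $k_j\ge n_j/4$, and $J=0$ otherwise.
\end{lemma}
\begin{proof}
The determinant in \eqref{svd} is nondecreasing in $\tau$, so $p_k(\tau,B)\ge c\,p_k(\mu,B)$ for $\tau\in[\mu,\mu+3/n]$. Hence $\E\,p_k(\mu,B)\le Cn\,\PP(\mu\le\tau\le\mu+1/n)$. Rescaling the two blocks and using \eqref{tails} gives the second claim.

For the first, apply \eqref{svd} twice to a matrix of size $(k_1+1)\times(k_2+1)$:
\[
1=\frac{a_{k+1}}{a_k}\iint_{\tau'>\tau}(\tau'^2-\tau^2)\,\E[p_k(\tau',B)p_k(\tau,B)]\,d\tau\,d\tau'.
\]
Restrict to $\tau\in[\mu,\mu+1/n]$ and $\tau'\in[\mu+2/n,\mu+3/n]$, and use $a_{k+1}/a_k\ge c/n$.
\end{proof}

\subsection{Counting Stable Points}

The next lemma replaces the Kac--Rice formula for approximate solutions. Let $\omega=\iota^3/n^3$.

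\begin{lemma}\label{volume}
Let $\|Q\|\le n$. Let $y^*$ be supported on $L$ with $\|y_j^*\|\ge1/2$, let $s^*$ be supported off $L$, and suppose that $\|Qy^*-v-s^*\|\le n\iota^4$. Suppose that $Q\succeq-\iota I$ on $\{d\in\R^L:d_j\perp y_j^*\}$. For each $y$, let $T(y)\subseteq\{d\in\R^L:d_j\perp y_j\}$ be a subspace of codimension at most $4$ in $\R^L$. Then
\[
\int\varphi_\omega(Qy-v-s')\,\detp\big(Q|_{T(y)}+4\iota I\big)\,dy\,ds'\ge n^{-C},
\]
where $(y,s')\in\R^L\times\R^{L^c}$ ranges over the ball of radius $\iota^2$ around $(y^*,s^*)$.
\end{lemma}
\begin{proof}
Obtain $\hat Q$ from $Q(L,L)$ by replacing each eigenvalue $\tau$ with $\max(|\tau|,\iota)$. On the ball we have $Q|_{T(y)}\succeq-2\iota I$, so interlacing gives $\det\hat Q\le n^8\iota^{-4}\det(Q|_{T(y)}+4\iota I)$.

Replace $Q(L,L)$ by $\hat Q$ in the block triangular map $(y,s')\mapsto Qy-s'$, and call the result $\Psi$. This does not decrease the norm of any image. Moreover $|\det\Psi|=\det\hat Q$ and $\|\Psi^{-1}\|\le3n/\iota$. Substitute $w=\Psi(y-y^*,s'-s^*)$ and keep only $\|w\|\le n\omega$. This region lies in the ball, and the first factor of the integrand is at least $\varphi_\omega(w)/2$ on it.
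\end{proof}

\paragraph{Rounding.} We apply Lemma~\ref{volume} after rounding a bounded number of scalar parameters to multiples of $\iota^4$, which costs a factor $n^C$ in a union bound. When taking expectations, we bound the Gaussian density by $\omega^{-1}$ in each of at most three directions. What remains is an explicit Gaussian expression with variances at least $n^{-15}$ and arguments of norm at most $n$. It changes by a bounded factor if we move the variables by $O(n\iota^2)$, add $\omega^2$ to the variances, or add $4\iota$ to $\mu_j$. In particular we may translate each coordinate of $(y,s')$ by $\iota^2$, so that the sign constraints hold on the domain of integration. We make these adjustments without further mention.

\begin{lemma}\label{onepoint}
There is an overwhelming event $\Omega_0$, on which $\|M\|\le C\sqrt n$ and $f(y^\circ)\ge\sqrt m/2$, with the following properties.
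\begin{itemize}
\item[(a)] On $\Omega_0$, every stable point for $h=0$ with $f(y)\ge\sqrt m/2$ satisfies $|f(y)-\lambda_0|\le n^{1/7}$.
\item[(b)] Fix a constant $C_4$ and let $n^{-6}\le\sigma\le\sqrt{\eta/\log n}$. Let $\mathcal B$ be the set of all $b$ such that $\|b\|\le n^{1/4}$ and $|(b_j-Y_j(b))^TY_j(b)|\le C_4\sqrt\eta$ for $j=1,2$. Then
\[
V_\sigma:=\int_{\mathcal B}\varphi_\sigma(b-Y(b))\,db\qquad\text{satisfies}\qquad \E[V_\sigma1_{\Omega_0}]\le n^{C'}e^{h_0\lambda_0},
\]
where $C'$ depends on $R$, $C_1$ and $C_4$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $L$, with $l_j=|L_j|$, and fix the rounded $\mu_j$. Apply Lemma~\ref{volume} with $T(y)=\{d\in\R^L:d_j\perp y_j\}$. For (b), multiply by $\varphi_\sigma(b-y)$, which varies by a bounded factor on the ball, and integrate over $b$. This amounts to taking $b=y+\sigma\xi$ with an independent standard Gaussian vector $\xi$.

Put $\theta=h\sigma$, with $\theta=0$ in (a). The argument of $\varphi_\omega$ has blocks
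\[
(\mu_j-h)y_j-s_j'-(M_jy_\jb+\theta\xi_j).
\]
Consider the two vectors $M_jy_\jb+\theta\xi_j$. Their components orthogonal to $y_j$, and the component of the first along $y_1$, are independent with variance $1+\theta^2$. Both vectors are independent of $Q|_{T(y)}$. Integrating over $s'\ge0$ gives $2^{-(m+n-l_1-l_2)}$. Integrating over $y\ge0$ near the two unit spheres gives at most $C2^{-l_1-l_2}a_l\exp(-(\mu_1-h)^2/(2+2\theta^2))$. By Lemma~\ref{det}, the contribution of $(L,\mu_1,\mu_2)$ is at most
\begin{equation}\label{one}
n^C2^{-m-n}\Big(\frac{\mu_1}{\mu_2}\Big)^{(l_1-l_2)/2}\exp\Big(\frac{\mu_1\mu_2}2-\frac{(\mu_1-h)^2}{2(1+\theta^2)}-J\Big).
\end{equation}
In (a) we have $\mu_1=\mu_2$, so this equals $n^C2^{-m-n}e^{-J}$. The supports with $|l_j-n_j/2|>n^{0.6}$ for some $j$ form a superpolynomially small fraction of all supports. For the others, $|\mu_1-\lambda_0|>n^{1/7}$ implies $J\ge cn^{1/4}$. This proves (a).

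In (b), part (a) applied to $x$ and $y^\circ$, together with \eqref{valueY}, gives $c\sqrt n\le\mu_j\le\lambda_0+2n^{1/7}$. Moreover $|\mu_1-\mu_2|=O(\log n/\sqrt n)$ and $n\theta^2=O(\log n)$, with constants depending on $C_1$ and $C_4$. As $h_0n^{1/7}=o(1)$, the bound \eqref{one} is at most $n^{C'}2^{-m-n}e^{h_0\lambda_0}$. Sum over $L$ and the $\mu_j$.
\end{proof}

\subsection{The Matrix Seen from Its Optimal Solution}

For $K=(K_1,K_2)$ put $k_j=|K_j|$ and $\kappa_j=\sqrt{k_j}$. Given $K$ and $\lambda>0$, define a law $\PP_{K,\lambda}$ as follows. Draw standard Gaussian vectors $N_j\in\R^{n_j}$ and an independent standard Gaussian matrix $G$. Let $x_j$ be the normalized restriction of $|N_j|$ to $K_j$, and let $s_j$ be the restriction of $|N_j|$ to the complement. With $P_j=I-x_jx_j^T$, set
\begin{equation}\label{plant}
M=\lambda x_1x_2^T-s_1x_2^T-x_1s_2^T+P_1GP_2.
\end{equation}
Call $(K,\lambda)$ \emph{typical} if, for a suitable constant $C$,
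\[
|k_j-n_j/2|\le C\sqrt{n\log n}\quad(j=1,2),\qquad |\lambda-\kappa_1-\kappa_2|\le Cn^{-1/6}\log^{2/3}n .
\]

\begin{lemma}\label{planted}
Let $\mathcal E$ be an event concerning $M$, $x$ and possibly further independent random variables. When $M$ is Gaussian and $x$ is its maximizer,
\[
\PP(\mathcal E)\le O(n^{-3})+n^C\sup_{(K,\lambda)\ \mathrm{typical}}\PP_{K,\lambda}(\mathcal E)^{1/2}.
\]
Moreover, with probability $1-O(n^{-2})$, every local maximizer of $f$ with positive value has a typical support and value, and has no positive entry below $2n^{-4}$.
\end{lemma}
\begin{proof}
Fix $K$. Let $(\lambda,x_1,x_2)$ be the dominant singular triple of $M(K_1,K_2)$, with a random common sign, and put $s_j=\lambda x_j-M_jx_\jb$. Then \eqref{plant} holds with $M$ in place of $G$. Given $x$, the vectors $s_j$ are standard Gaussian off $K_j$, and the part of $P_1MP_2$ outside the block $B$ of \eqref{svd} is standard Gaussian. These are independent of each other and of $(\lambda,B)$.

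For $x$ to be a local maximizer we need $x\ge0$ and $s\ge0$, which has probability $2^{-m-n}$. Counting both signs, the expected number of local maximizers with positive value that satisfy $\mathcal E$ is at most
\[
2\sum_K2^{-m-n}\int\E_{K,\lambda}[p_k(\lambda,B)1_{\mathcal E}]\,d\lambda .
\]
Since $p_k$ is a probability density, atypical pairs contribute $O(n^{-3})$ by Hoeffding's inequality and \eqref{tails}. For the same reason, points with a positive entry below $2n^{-4}$ contribute $O(n^{-5/2})$. For typical pairs, apply the Cauchy--Schwarz inequality and Lemma~\ref{det}. Finally, $f(x)>0$ unless $M\le0$.
\end{proof}

\begin{remark}
Almost surely the sign conditions in this proof are also sufficient. The expected number of nonzero locally optimal matrices $vw^T$ is thus $2(1-2^{-m})(1-2^{-n})$, so one cannot prove uniqueness by showing that this expectation tends to one.
\end{remark}

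\section{How Far from the Optimum Can Local Search Stop?}\label{secFar}

\begin{theorem}\label{local}
There are constants $C_1,C_2,C_3\ge1$ such that each of the following statements holds with probability $1-O(n^{-3})$.
\begin{itemize}
\item[(a)] For $h=0$, every stable $y$ with $f(y)\ge\lambda_0-n^{1/4}$ satisfies $\|y-x\|\le\sqrt\eta$.
\item[(b)] Fix $n^{-6}\le\sigma\le\sqrt\eta/(C_2\sqrt{\log n})$. Let $h=h_0$ and $b=x+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector. Every stable $y$ with $f(y)\ge\lambda_0-n^{1/4}$ satisfies
\[
\|y-x\|\le C_2\sigma\sqrt{\log n},\qquad
\Big|\frac{\xi_j^T(y_j-x_j)}\sigma-h_0\sqrt{n_j/2}\Big|\le C_3\log n\quad(j=1,2).
\]
\end{itemize}
\end{theorem}

By Lemma~\ref{planted}, it suffices to bound the failure probability by $O(n^{-D})$ under $\PP_{K,\lambda}$, for typical $(K,\lambda)$ and a constant $D$ depending only on $R$. We work under this law and treat (a) and (b) together. Call $y$ \emph{relevant} if it is stable, if $f(y)\ge\lambda_0-n^{1/4}$, and, in case (a), if $\|y-x\|>\sqrt\eta$.

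\subsection{Coarse Estimates}

\begin{lemma}\label{coarse}
With overwhelming probability, all $y\in\cS$ with $f(y)\ge\lambda_0-n^{1/4}$ satisfy $\|y-x\|=o(1)$.
\end{lemma}
\begin{proof}
Let $q_j=x_j^Ty_j\in[0,1]$ and $p_j=\|P_jy_j\|$. By \eqref{plant},
\[
f(y)=\lambda q_1q_2-q_2s_1^Ty_1-q_1s_2^Ty_2+(P_1y_1)^TG(P_2y_2).
\]
Fix $\delta_0>0$, and cut $\{\|y-x\|\ge\delta_0\}$ into $O(n^2)$ cells on which $p_j$ and $q_j$ vary by at most $1/n$. On a cell we may treat them as constants, at a cost $o(1)$.

Given $N$, the Sudakov--Fernique inequality bounds the expected maximum on a cell by that of the process whose last term is $\sum_jp_\jb N_j'^TP_jy_j$, with new Gaussian vectors $N'_j$. Up to $O(1)$ in expectation, this process is
\[
\sum_jw_j^Ty_j,\qquad w_j=q_\jb(\kappa_jx_j-s_j)+p_\jb N_j'.
\]
For $N$ in an overwhelming event, the law of large numbers gives, in mean and uniformly over the cells,
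\[
\|(w_j)_+\|=\kappa_j+o(\sqrt n),\qquad x_j^T(w_j)_+=\kappa_j\psi(q_\jb)+o(\sqrt n).
\]
Here $\psi(q)=2\E[Z_+Z'_+]=q+2\E[Z_+Z'_-]$ for standard Gaussians $Z,Z'$ with correlation $q$. Thus $\psi(q)>q$ for $q<1$. Comparing $y_j$ with the normalized vector $(w_j)_+$, we get
\[
w_j^Ty_j\le(w_j)_+^Ty_j\le\kappa_j\Big(1-\tfrac12\big(\psi(q_\jb)-q_j\big)^2\Big)+o(\sqrt n).
\]
The two differences $\psi(q_\jb)-q_j$ add up to $\sum_j(\psi(q_j)-q_j)$, which is bounded below in terms of $\delta_0$. So the expected maximum is at most $\lambda_0-c(\delta_0)\sqrt n$. Apply Gaussian concentration and a union bound, and let $\delta_0$ tend to zero slowly.
\end{proof}

We now write the first-order condition at a relevant point as an equation for its displacement from $x$. Put $y_j/q_j=x_j+e_j$, so that $e_j\perp x_j$. Divide block $j$ of condition (1) by $q_\jb$. From now on, $\mu_j$ and $s'_j$ stand for $\mu_jq_j/q_\jb$ and $s_j'/q_\jb$, and we set $h_j=h/q_\jb$. The product $\mu_1\mu_2$ is unchanged, so condition (2) still holds, with tolerance $2\iota^4$. Let $u_j=s_j-s_j'$.

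We absorb the noise into $G$ by adding an index $0$ to each side. Column $0$ of $G$ is $\xi_1$, row $0$ is $\xi_2^T$, and $G_{00}$ is a new Gaussian. Put $G_1=G$, $G_2=G^T$, $x_{j0}=s_{j0}=0$ and $e_{j0}=\theta_j:=h_\jb\sigma$. In case (a), $\theta_j=0$. Substituting \eqref{plant} gives, up to errors $O(\iota^4)$,
\begin{align}
P_jG_je_\jb&=\mu_je_j+P_ju_j,\label{eqperp}\\
\mu_j&=\lambda+h_j(1+\sigma\xi_j^Tx_j)-s_\jb^Te_\jb-x_j^Tu_j,\label{eqmu}
\end{align}
where row $0$ of \eqref{eqperp} defines $u_{j0}$. For $i\ge1$,
\begin{equation}\label{config}
\begin{array}{lll}
e_{ji}\ge-x_{ji},&u_{ji}=s_{ji}&\text{if }i\in L_j,\\
e_{ji}=-x_{ji},&u_{ji}\le s_{ji}&\text{if }i\notin L_j.
\end{array}
\end{equation}
We say that $i$ \emph{flips} if it lies in exactly one of $K_j$ and $L_j$. The product $e_{ji}u_{ji}$ is nonnegative, and it vanishes unless $i$ flips. Define
\begin{gather*}
r_j=\|e_j\|,\qquad A_j^+=\frac{\sum_{i\ge1}e_{ji}u_{ji}}{r_1r_2},\qquad A_j^0=\frac{\theta_ju_{j0}}{r_1r_2},\qquad A_j=A_j^++A_j^0,\\
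\nu_j=\theta_j^2/r_j^2,\qquad \nu=\max_j\nu_j,\qquad\delta=\max_jr_j,\qquad\Delta=\delta+\nu+\sqrt\eta,\\
l_j=|L_j|,\qquad\kappa_j'=\sqrt{l_j},\qquad\mu=\sqrt{\mu_1\mu_2},\qquad g=\mu-\kappa_1'-\kappa_2',\qquad e^t=\frac{r_1}{r_2}\sqrt{\frac{\mu_1}{\mu_2}}.
\end{gather*}
The nonnegative numbers $-x_j^Tu_j$ and $s_j^Te_j$ add up to $r_1r_2A_j^+$. Multiplying \eqref{eqperp} by $e_j$ gives, up to rounding errors,
\begin{equation}\label{Z}
Z:=\frac{e_1^TGe_2}{r_1r_2}=\mu e^t+A_1=\mu e^{-t}+A_2,\qquad\text{so}\qquad\mu\sinh t=\frac{A_2-A_1}2 .
\end{equation}
Let $\Omega$ be the event that $\|G\|$ and $\|M\|$ are at most $C\sqrt n$, and that $|\xi_j^Tx_j|$, $|G_{00}|$ and $\big|\|N_j(K_j)\|-\kappa_j\big|$ are at most $C\sqrt{\log n}$. For a suitable $C$ it has probability $1-O(n^{-D})$.

\begin{lemma}\label{apriori}
With probability $1-O(n^{-D})$, every relevant point satisfies
\[
\mu_j=(1+o(1))\lambda_0,\quad l_j=k_j+o(n),\quad c\le r_1/r_2\le C,\quad |A_j^0|\le C\sqrt{n\nu},\quad\Delta=o(1).
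\]
\end{lemma}
\begin{proof}
Work on $\Omega$. Lemma~\ref{coarse} gives $\delta=o(1)$, hence the claim on $\mu_j$, and then $\|u_j\|=o(\sqrt n)$ by condition (1). A flipped index has $x_{ji}\le|e_{ji}|$ if it lies in $K_j$, and $s_{ji}\le|u_{ji}|$ otherwise. The limiting distribution of the $|N_{ji}|$ has no atom at zero, so only $o(n)$ indices flip.

Multiply rows $i\ge1$ of \eqref{eqperp} by $e_{ji}$ and add them. Since $e_{ji}u_{ji}\ge0$ and $\theta_j\le2\theta_\jb$, we obtain $r_j\le Cr_\jb$. Row $0$ gives $|u_{j0}|\le C\sqrt n\,\delta$, which bounds $A_j^0$.

It remains to show that $\nu=o(1)$ in case (b). Put $\theta=h\sigma$, and suppose that $\delta\le B\theta$ for a fixed $B$. Let $Q_0$ be the symmetric matrix with diagonal blocks $\lambda_0I$ and off-diagonal block $-G(K_1,K_2)$. On the rows in $K$, equation \eqref{eqperp} reads
\[
Q_0\,e(K)=\theta\,\xi(K)+v+o(\theta\sqrt n).
\]
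Here $v$ lies in the span of $x_1$, $x_2$, and the coordinate vectors and the rows and columns of $G$ with flipped indices. For a given flipped set, this span has dimension $o(n)$ and does not depend on $\xi$.

Fix a small $\beta>0$. By the Marchenko--Pastur law and concentration of the spectral measure, $Q_0$ has, with overwhelming probability, at least $c\beta^{3/2}n$ eigenvalues in $[-\beta\sqrt n,\beta\sqrt n]$. Project onto the part of their eigenspace that is orthogonal to the span above. The projection of $\xi(K)$ has norm at least $c\beta^{3/4}\sqrt n$, except with probability $e^{-c(\beta)n}$. This bound survives the union over the $e^{o(n)}$ flipped sets. Therefore $c\beta^{3/4}\le2B\beta+o(1)$, which is false for small $\beta$. Let $B$ tend to infinity slowly.
\end{proof}

\subsection{A First Moment Bound}

The \emph{type} of a relevant point is the rounded list $(\mu_j,h_j,l_j,r_j,A_j^+,A_j^0)_{j=1,2}$. There are at most $n^C$ types, with $C$ independent of $C_1$ and $C_2$, and $r_j\ge n^{-7}$. We consider only types compatible with $\Omega$, Lemma~\ref{apriori}, \eqref{eqmu} and \eqref{Z}.

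Fix a type and numbers $\Gamma_j$ of order $\sqrt n$, and put $\gamma_j=\Gamma_jr_\jb/r_j$. Up to null sets, the map
\[
(L_j,e_j,u_j)\longmapsto z_j=\gamma_je_j+u_j
\]
is a bijection from the configurations that satisfy \eqref{config} and $e_{j0}=\theta_j$ onto $\R^{n_j+1}$. Indeed, $i\in L_j$ if and only if $z_{ji}>s_{ji}-\gamma_jx_{ji}$. The \emph{reference configuration} is obtained by drawing independent vectors $z_j\sim N(0,r_\jb^2I)$. Let $\Pi$ be the probability that its values $l_j,A_j^+,A_j^0$, computed with the $r_j$ of the type, are within $\iota$ of those of the type.

\begin{lemma}\label{twopoint}
Given $N$, the probability that $\Omega$ holds and some relevant point has the given type is at most $n^Ce^{\Phi-J(g)}\,\Pi$. Here, with $\bar A=(A_1+A_2)/2$ and $d=\kappa_1'-\kappa_2'$,
\begin{align*}
\Phi&=\chi_1+\chi_2+\Lambda+\tfrac12\textstyle\sum_j(r_jA_j^+)^2,\\
\chi_j&=\tfrac12(\Gamma_j+A_j)^2-l_j\log(\Gamma_j/\kappa_j')-\tfrac12l_j-\kappa_j'A_j-\tfrac14A_j^2,\\
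\Lambda&=-g(\bar A+dt)+\mu\big[d(t-\sinh t)-\bar A(\cosh t-1)\big].
\end{align*}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{volume} to the rescaled point, taking for $T$ the vectors of $\R^L$ whose blocks are orthogonal to both $x_j$ and $y_j$. Insert the two equations of index $0$, each with kernel $\varphi_\omega$, and integrate over $u_{10}$ and $u_{20}$ within $\iota^2$ of the values that solve them. This changes the integral by a bounded factor.

On $T$, the matrix $M$ coincides with a Gaussian block of $G$ of size $(l_1-2)\times(l_2-2)$, which is independent of the residuals of \eqref{eqperp} and \eqref{eqmu}. By Lemma~\ref{det}, the expected determinant is at most
\[
n^C(\mu_1/\mu_2)^{(l_1-l_2)/2}e^{\mu^2/2-J(g)}\textstyle\prod_j(l_j/e)^{l_j/2}.
\]
The components of $G_je_\jb$ orthogonal to $x_j$ and $e_j$ have variance $r_\jb^2$. They are independent of each other and of the standard Gaussian $e_1^TGe_2/(r_1r_2)$. The corresponding projection of $\mu_je_j+u_j$ has squared norm
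\[
\|u_j\|^2-\frac{(e_j^Tu_j)^2}{r_j^2}-(x_j^Tu_j)^2=\|z_j\|^2-r_\jb^2(\Gamma_j+A_j)^2-(x_j^Tu_j)^2 .
\]
The expected kernel is therefore at most
\[
n^Ce^{-Z^2/2}\prod_j\varphi_{r_\jb}(z_j)\exp\big(\tfrac12(\Gamma_j+A_j)^2+\tfrac12(r_jA_j^+)^2\big).
\]
Changing variables to $z$ gives the factor $\prod_j\gamma_j^{-l_j}$. Summing over $L$ and integrating the densities $\varphi_{r_\jb}$ then gives at most $\Pi$. Apart from $-J(g)$ and the last term of $\Phi$, the exponent is
\[
\sum_j\big(\chi_j+\kappa_j'A_j+\tfrac14A_j^2\big)+(l_1-l_2)t+\tfrac12(\mu^2-Z^2).
\]
By \eqref{Z}, we have $Z=\mu\cosh t+\bar A$, and hence
\[
\tfrac12(\mu^2-Z^2)=-\tfrac14(A_1^2+A_2^2)-\bar A\mu\cosh t,\qquad
\textstyle\sum_j\kappa_j'A_j=(\mu-g)\bar A-d\mu\sinh t .
\]
Since $l_1-l_2=(\mu-g)d$, the exponent equals $\chi_1+\chi_2+\Lambda$.
\end{proof}

With $v=\Gamma_j-\kappa_j'=o(\sqrt n)$, Taylor's formula gives
\begin{equation}\label{chi}
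\chi_j=(v+A_j/2)^2-\frac{v^3}{3\kappa_j'}+O(v^4/n).
\end{equation}

We shall take $\Gamma_j=\Gamma_j^\circ\|N_j(K_j)\|/\kappa_j$, where $\Gamma_j^\circ$ depends only on the type. On $\Omega$ we then have $\Gamma_j=\Gamma_j^\circ+O(\sqrt{\log n})$. We bound $\Phi$ uniformly on $\Omega$ and average $\Pi$ over $N$.

After this averaging, the indices of the reference configuration flip independently. Up to sign, $\zeta_{ji}=z_{ji}/r_\jb$ is standard Gaussian, and $i$ flips when $\zeta_{ji}>w_{ji}:=|N_{ji}|/\beta_{ji}$, where
\begin{equation}\label{beta}
\beta_{ji}=\kappa_jr_j/\Gamma_j^\circ\quad\text{if }i\in K_j,\qquad\beta_{ji}=r_\jb\quad\text{if }i\notin K_j.
\end{equation}
Moreover,
\begin{equation}\label{stats}
\Gamma_jA_j^+=U_j:=\sum_{i\ge1}w_{ji}(\zeta_{ji}-w_{ji})_+,\qquad A_j^0=\sqrt{\nu_j}\,\zeta_{j0}-\Gamma_j\nu_j .
\end{equation}
The density of $w=|N|/\beta$ is $\beta\sqrt{2/\pi}\,e^{-\beta^2w^2/2}$, so that
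\begin{equation}\label{moments}
\PP(\zeta>w)=\frac\beta\pi+O(\beta^3),\quad\E\,w(\zeta-w)_+=\frac\beta{3\pi}+O(\beta^3),\quad\E[e^{0.4\zeta^2}1_{\zeta>w}]=O(\beta).
\end{equation}

\subsection{Proof of Theorem~\ref{local}}

We choose a small $\varepsilon>0$, then $C_1$ large in terms of $\varepsilon$, then $C_2$ large in terms of $C_1$. Until Case 3 below, the implied constants do not depend on these three numbers. Since $n\Delta^3\ge C_1\log n$, terms $O(\log n)$ are $O(\varepsilon n\Delta^3)$.

\paragraph{Irregular types.} First take $\Gamma_j^\circ=\kappa_j'$. Call the type \emph{regular} if, for $j=1,2$:
\begin{itemize}
\item $l_j$ is within $\varepsilon n\Delta$ of the mean support size of the reference configuration;
\item $\kappa_j'A_j^+$ is within $\varepsilon n\Delta$ of $\E U_j$;
\item $|A_j^0+\kappa_j'\nu_j|\le\varepsilon\sqrt n\Delta$.
\end{itemize}
We have $w(\zeta-w)_+\le\zeta^21_{\zeta>w}/4$. By \eqref{stats}, \eqref{moments} and Bernstein's inequality, an irregular type has reference probability at most $Ce^{-c\varepsilon^2n\Delta}$.

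Let $A^*=\max_j|A_j|$ and $A^0=\max_j|A_j^0|=o(\sqrt n)$. By \eqref{Z}, $\bar A\ge\mu|t|-A^0$ and $|\bar A|+\mu|\sinh t|=A^*$. Also $|d|\le\mu$ and $|t-\sinh t|\le|t|(\cosh t-1)$. Hence
\[
\Lambda\le g_+A^0+g_-A^*+A^0(A^*)^2/(2\mu).
\]
With \eqref{young} and \eqref{chi}, this gives
\[
\Phi-J(g)\le0.3\sum_j(A_j^+)^2+C(A^0)^2+O(\log n).
\]
Let $W$ be the sum of the $\zeta_{ji}^2$ over the flipped indices and the two indices $0$. On a flipped index, $|u_{ji}|\le|z_{ji}|$. The proof of Lemma~\ref{twopoint} only integrates over configurations with $\|e_j\|=r_j$, up to rounding, so we may add this condition to the event defining $\Pi$. The Cauchy--Schwarz inequality then bounds $(A_j^+)^2$ by the part of $W$ coming from the flipped indices of block $j$. By \eqref{stats}, we also have $A_j^+\le W/(4\Gamma_j)$ and $(A_j^0)^2\le2\nu\zeta_{j0}^2+O(n\nu^2)$.

On this event, $\Phi-J(g)$ is therefore at most $0.35\,W+O(n\Delta^2)$, and it is $O(n\Delta^2)$ when $W=O(n\Delta)$. By \eqref{moments}, $\E e^{0.4W}\le Ce^{Cn\delta}$, so $\E[e^{0.35W}1_{W>C'n\Delta}]\le e^{-n\Delta}$ for a large constant $C'$. An irregular type thus occurs with probability at most
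\[
e^{O(n\Delta^2)}\big(Ce^{-c\varepsilon^2n\Delta}+e^{-n\Delta}\big).
\]
This is superpolynomially small, since $\sqrt\eta\le\Delta=o(1)$.

\paragraph{Regular types.} For a regular type, $A_j^+$, $A_j^0$ and $\kappa_j'-\kappa_j$ are $O(\sqrt n\Delta)$. Then \eqref{Z} gives $t=O(\Delta)$, and \eqref{eqmu} gives, for $C_1$ large,
\begin{equation}\label{mureg}
\mu_j=\kappa_1+\kappa_2+h+O(\varepsilon\sqrt n\Delta^2).
\end{equation}
Hence $\log(r_1/r_2)=t+O(\Delta^2)$. It follows that $\beta_{ji}=\delta(1+O(\Delta))$ and $\nu_j=\nu(1+O(\Delta))$. Also $n_j-k_j=k_j(1+o(\Delta))$. Put
\[
\alpha=\frac{2\delta}{3\pi},\qquad a=\alpha-\nu,\qquad S=\kappa_1+\kappa_2,\qquad E=\kappa_1-\kappa_2,\qquad H=\frac{\kappa_1\kappa_2}S=\frac{S^2-E^2}{4S}.
\]
Using regularity a second time, together with \eqref{moments} and \eqref{Z}, we get
\begin{equation}\label{reg}
\kappa_j'=\kappa_j+O(\varepsilon\sqrt n\Delta),\qquad A_j=a\kappa_j+O(\varepsilon\sqrt n\Delta),\qquad t=-\frac{aE}{2S}+O(\varepsilon\Delta).
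\end{equation}

We now apply Lemma~\ref{twopoint} with the better choice $\Gamma_j^\circ=\kappa_j'-A_j/2$. By \eqref{chi}, $\chi_j=A_j^3/(24\kappa_j')+O(\varepsilon n\Delta^3)$. Moreover,
\[
\Lambda=-g(\bar A+dt)-\mu\big(dt^3/6+\bar At^2/2\big)+O(n\Delta^4).
\]
By \eqref{reg}, $\bar A+dt=2aH+O(\varepsilon\sqrt n\Delta)$, and the cubic terms add up to
\[
a^3\Big(\frac{S^2+E^2}{48}+\frac{E^4}{48S^2}-\frac{E^2}{16}\Big)=\frac{a^3H^2}3 .
\]
Therefore
\begin{equation}\label{Phi}
\Phi=\tfrac13a^3H^2-2aHg+O(\varepsilon\sqrt n\Delta|g|+\varepsilon n\Delta^3).
\end{equation}

To bound the reference probability, consider $X=\sum_j(l_j-k_j)/(2\kappa_j)$. By \eqref{mureg} and \eqref{reg}, the type prescribes
\[
X=h-g+O(\varepsilon\sqrt n\Delta^2).
\]
In the reference configuration, \eqref{beta} now gives $\beta_{ji}=r_j(1+a/2+O(\varepsilon\Delta))$ for $i\in K_j$, and $\beta_{ji}=r_\jb$ otherwise. Up to $O(\varepsilon\sqrt n\Delta^2)$, the mean of $X$ is thus
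\[
\frac\delta{2\pi}\Big[\kappa_1\Big(-t-\frac a2\Big)+\kappa_2\Big(t-\frac a2\Big)\Big]=-\frac32\alpha aH .
\]
Each block contributes $\frac34\alpha+O(\varepsilon\Delta)$ to its variance. An index that flips with probability $p$ contributes at most $p(e^{\pm\vartheta/(2\kappa_j)}-1)$ to $\log\E e^{\vartheta X}$. So, for $\vartheta=O(\sqrt n\Delta)$,
\[
\log\E e^{\vartheta X}\le-\tfrac32\alpha aH\vartheta+\tfrac34\alpha\vartheta^2+O(\varepsilon n\Delta^3).
\]
By Markov's inequality and \eqref{Phi}, the logarithm of the probability that the type occurs is at most
\begin{equation}\label{exponent}
\begin{split}
&\tfrac13a^3H^2-\tfrac32\alpha aH\vartheta+\tfrac34\alpha\vartheta^2-\vartheta h\\
&\qquad+(\vartheta-2aH)g-J(g)+O(\varepsilon\sqrt n\Delta|g|+\varepsilon n\Delta^3).
\end{split}
\end{equation}
Note that $H$ is of order $\sqrt n$. There are three cases.

\medskip\noindent\emph{Case 1: $h=0$, or $h=h_0$ and $\delta\ge\frac12C_2\sigma\sqrt{\log n}$.} If $h=0$, then $\nu=0$ and $\delta\ge\sqrt\eta/2$. If $h=h_0$, then $\nu\le CC_1\sqrt\eta/C_2^2\le\varepsilon\sqrt\eta$. In both situations we may replace $a$ by $\alpha$ in \eqref{exponent}. Take $\vartheta=\alpha H+\vartheta_0$, where $\vartheta_0=c_1(h\sqrt n)^{1/2}$. The first line of \eqref{exponent} becomes
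\[
-\tfrac5{12}\alpha^3H^2+\alpha\big(\tfrac34\vartheta_0^2-Hh\big)-\vartheta_0h .
\]
By \eqref{young}, the second line is at most $C\vartheta_0^3/\sqrt n+O(\varepsilon n\Delta^3)$, and $\vartheta_0^3/\sqrt n=c_1^2\vartheta_0h$. For a small $c_1$ depending only on $R$, the total is at most
\[
-\tfrac5{12}\alpha^3H^2-\tfrac12\vartheta_0h+O(\varepsilon n\Delta^3)\le-cn\Delta^3\le-cC_1\log n .
\]
For $C_1$ large, a union bound excludes all these types. Since $\|y-x\|\le\sqrt2\,\delta$, this proves (a) and the first inequality in (b). In the remaining cases, $h=h_0$ and $\delta<\frac12C_2\sigma\sqrt{\log n}\le\sqrt\eta$.

\medskip\noindent\emph{Case 2: $\nu\ge C\sqrt\eta$, for a large $C$ depending only on $R$.} Here $a\le-\nu/2$ and $\Delta\le2\nu$. Take $\vartheta=2aH$. The two terms containing $\alpha$ cancel, and \eqref{young} bounds \eqref{exponent} by
\[
\tfrac13a^3H^2-2aHh+O(\varepsilon n\Delta^3)\le-cn\Delta^3 .
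\]
These types are excluded as well.

\medskip\noindent\emph{Case 3: $\Delta=O(\sqrt\eta)$.} Implied constants may now depend on $C_1$ and $C_2$. By \eqref{Phi} and \eqref{young}, $\Phi-J(g)\le O(\log n)$. By \eqref{stats}, the type determines $\zeta_{j0}$ up to $o(1)$. Since $\zeta_{j0}$ is standard Gaussian in the reference configuration, a union bound leaves only types with $\zeta_{j0}=O(\sqrt{\log n})$. Row $0$ of \eqref{eqperp} reads
\[
\sum_{i\ge1}\xi_{\jb i}\,e_{\jb i}=(\mu_j-\gamma_j)\theta_j+r_\jb\zeta_{j0}-G_{00}\theta_\jb .
\]
Here $\mu_j-\gamma_j=\kappa_\jb+O(\sqrt{n\eta})$, $\theta_j=h_0\sigma(1+O(\eta))$ and $r_\jb=O(\sigma\sqrt{\log n})$. As $h_0\sqrt{n\eta}=C_1\log n$, the right side equals
\[
\sigma\big(h_0\sqrt{n_\jb/2}+O(\log n)\big).
\]
Finally, $1-q_\jb=O(\delta^2)$, so replacing $e_\jb$ by $y_\jb-x_\jb$ changes the left side by $o(\sigma)$. This proves the second inequality in (b). \qed

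\begin{corollary}
With probability $1-O(n^{-2})$, every local minimizer $(v,w)$ of \eqref{NF} with $vw^T\ne0$ satisfies $\|vw^T-X^*\|_F\le C(\log n/n)^{1/3}\|X^*\|_F$, where $X^*=f(x)x_1x_2^T$ is the optimal solution.
\end{corollary}
\begin{proof}
By Lemma~\ref{planted}, the corresponding local maximizers of $f$ all have value $\lambda_0+O(\sqrt{\log n})$. Apply Theorem~\ref{local}(a).
\end{proof}

\section{An Exact Factorization Algorithm}\label{secAlg}

\subsection{Description}

Theorem~\ref{local}(b) concerns samples centered at the unknown point $x$. Samples centered at a nearby point $z$ can replace them. Indeed, let $\gamma_z$ denote the law $N(z,\sigma^2I)$. For every set $\mathcal A$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{shift}
\gamma_z(\mathcal A)\ge\gamma_x(\mathcal A)^2\exp\big(-\|z-x\|^2/\sigma^2\big).
\end{equation}
The distance to $x$ can thus be reduced by any constant factor with inverse polynomial probability. Doing so $O(\log n)$ times would cost $n^{O(\log n)}$. To avoid this, we keep a list of centers and prune it at each scale.

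Let $\rho=C_2\sigma\sqrt{\log n}$. We say that $b$ \emph{supports} $z$ if
\begin{equation}\label{test}
b\in\mathcal B,\qquad\|Y(b)-z\|\le2\rho,\qquad\varphi_\sigma(b-Y(b))\ge n^{-C_4}e^{h_0\lambda_0}\varphi_\sigma(b-z),
\end{equation}
where $\mathcal B$ is the set of Lemma~\ref{onepoint}. The constant $C_4$ is fixed below, and $C_5=\lceil100C_2^2\rceil+2$. Samples with $\|b\|>n^{1/4}$ are discarded.

\begin{algorithm}[h]
\caption{Exact rank-one nonnegative factorization}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $M\in\R^{m\times n}$.
\STATE $\mathcal L\leftarrow\{y^\circ\}$, $\rho\leftarrow\sqrt\eta$.
\WHILE{$\rho>n^{-5}$}
\STATE $\sigma\leftarrow\rho/(C_2\sqrt{\log n})$.
\STATE For each $z\in\mathcal L$, draw $n^{C_5}$ samples $b\sim\gamma_z$. The points $Y(b)$ are the candidates.
\STATE For each candidate $z$, draw $n^{2C_5}$ new samples $b\sim\gamma_z$. Keep $z$ if at least $n^{C_5}$ of them support it.
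\STATE Let $\mathcal L$ be a maximal set of kept candidates with mutual distances above $4\rho$.
\STATE $\rho\leftarrow\rho/2$.
\ENDWHILE
\STATE For each $z\in\mathcal L$, let $K_j=\{i:z_{ji}>n^{-4}\}$. Compute the best rank-one approximation of $M(K_1,K_2)$ and pad it with zeros.
\STATE Return the best of these matrices that is nonnegative.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and Running Time}

\begin{theorem}\label{main}
Fix $R\ge1$. Let $n/R\le m\le Rn$, and let $M\in\R^{m\times n}$ have independent standard Gaussian entries. With probability $1-O(1/n)$, Algorithm~\ref{alg} returns an exact global minimizer of \eqref{NF} within $n^{C}$ operations, where $C$ depends only on $R$.
\end{theorem}
\begin{proof}
There are $O(\log n)$ values of $\sigma$, all in the ranges of Lemma~\ref{onepoint} and Theorem~\ref{local}. By Lemma~\ref{onepoint}(a) and \eqref{valueY}, the points $y^\circ$ and $Y(b)$ have value at least $\lambda_0-n^{1/4}$ on $\Omega_0$. By Lemmas~\ref{onepoint} and~\ref{planted}, Theorem~\ref{local} and Markov's inequality, $M$ has the following properties with probability $1-O(1/n)$.
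\begin{itemize}
\item $\Omega_0$ holds, $\|y^\circ-x\|\le\sqrt\eta$, and the positive entries of $x$ are at least $2n^{-4}$.
\item For each $\sigma$, the point $y=Y(x+\sigma\xi)$ satisfies both conclusions of Theorem~\ref{local}(b) with probability at least $1/2$ over $\xi$.
\item For each $\sigma$, $V_\sigma\le n^{C'+2}e^{h_0\lambda_0}$.
\end{itemize}
Fix such an $M$.

\medskip\noindent\emph{The list stays close to $x$.} We show that each iteration starts with a point of $\mathcal L$ within $10\rho$ of $x$. This holds initially. By \eqref{shift}, each sample around such a point yields a candidate within $\rho$ of $x$ with probability at least $n^{-100C_2^2}/4$. With overwhelming probability we therefore obtain such a candidate $z$.

Let $b=x+\sigma\xi$ and $y=Y(b)$. With probability at least $1/4$, the conclusions of Theorem~\ref{local}(b) hold, $|\xi_j^Tx_j|\le3$ for $j=1,2$, and $\xi^T(x-z)\ge-3\rho$. Then $\|y-z\|\le2\rho$, and
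\[
\log\frac{\varphi_\sigma(b-y)}{\varphi_\sigma(b-z)}\ge\frac{\xi^T(y-x)+\xi^T(x-z)}\sigma-\frac{\|y-x\|^2}{2\sigma^2}\ge h_0\lambda_0-C_4\log n .
\]
Since $\sigma^2h_0\sqrt n\le C_1\sqrt\eta$, we also have
\[
|(b_j-y_j)^Ty_j|=\big|\sigma\xi_j^Tx_j+\sigma\xi_j^T(y_j-x_j)-\tfrac12\|y_j-x_j\|^2\big|\le C_4\sqrt\eta .
\]
Both inequalities hold once $C_4$ is large in terms of $C_1,C_2,C_3$. So $b$ supports $z$. By \eqref{shift}, a sample from $\gamma_z$ supports $z$ with probability at least $n^{-C_2^2}/16$, and $z$ is kept with overwhelming probability. The new list then contains a point within $5\rho=10(\rho/2)$ of $x$.

\medskip\noindent\emph{The list stays short.} Let $\mathcal A_z$ be the set of all $b$ that support $z$. By Chernoff's bound, with overwhelming probability every kept candidate has $\gamma_z(\mathcal A_z)\ge n^{-C_5}/2$. The points of the new list are more than $4\rho$ apart, so their sets $\mathcal A_z$ are disjoint. By \eqref{test},
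\[
V_\sigma\ge\sum_{z\in\mathcal L}\int_{\mathcal A_z}\varphi_\sigma(b-Y(b))\,db\ge\tfrac12|\mathcal L|\,n^{-C_4-C_5}e^{h_0\lambda_0}.
\]
Hence $|\mathcal L|\le2n^{C'+C_4+C_5+2}$, a bound that does not depend on the iteration. By Lemma~\ref{search}, the total running time is polynomial.

\medskip\noindent\emph{The output is optimal.} The final list contains a point within $10n^{-5}$ of $x$. Its entries above $n^{-4}$ are exactly those in the support of $x$. The best rank-one approximation on this support is $f(x)x_1x_2^T$, which is a global minimizer of \eqref{NF}.
\end{proof}

Stopping the algorithm after $n^C$ operations makes its running time polynomial on every input.

\section{Conclusion}

The rank-one subproblem of HALS is NP-hard, but it can be solved to exact global optimality in polynomial time on all but a vanishing fraction of the matrices of bounded aspect ratio. The proof rests on two computations. The exponent counting stable points at distance $\delta$ from the optimum vanishes to second order and is negative at third order. The likelihood ratio earned by the true optimum, $e^{h_0\lambda_0}$, matches up to a polynomial factor the total mass available to all candidates.

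The result has limits. The degree of the polynomial is very large, so Algorithm~\ref{alg} is not a practical method, and it provides no certificate of optimality. The proof uses Gaussian entries with zero mean. It does not cover a planted signal, the two-valued matrices arising from random biclique instances, or higher factorization ranks. We also do not know whether plain HALS with polynomially many random restarts achieves the same guarantee.

\end{document}
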